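# Multiclass Loss Geometry Matters for the Accuracy of One-Pass SGD, but Not of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Schliserman and Koren (2025) showed that in separable classification with $k$ classes, a loss template that is smooth in the $L_p$ norm leads to a factor $k^{2/p}$ in the population loss bound for Gradient Descent (GD). Since each loss is measured in its own units, we ask whether this geometry affects the number of samples needed to *classify* accurately. For logistic-type losses, margin $\gamma$ and $n$ samples, GD attains the optimal classification error $\widetilde O(1/(\gamma^2n))$ for every $p$. In contrast, we prove that the worst-case error of one-pass Stochastic Gradient Descent (SGD) is $\widetilde\Theta(k^{2/p}/(\gamma^2n))$, and that tuning the step sizes does not help. For $\gamma\le k^{-1/p}$ and below an inverse polylogarithm, a single distribution defeats every rule that picks each step size before seeing the next example, even a rule that knows the distribution. The lower bound extends to mini-batches and iterate averaging. Gradient clipping removes the factor.

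## 1 Introduction

Unregularized gradient methods generalize well on linearly separable data. With exponentially tailed losses, GD converges in direction to the maximum-margin predictor (Soudry et al., 2018), and for binary labels its finite-time risk is known up to logarithmic factors (Shamir, 2021; Schliserman and Koren, 2022, 2023).

With $k$ classes, a loss must also combine the $k-1$ margins of an example. Cross-entropy takes a soft maximum, whereas losses in the style of Weston and Watkins (1999) take a sum. This choice is recorded in the *template* of the loss (Wang and Scott, 2024). It does not change the limiting direction of GD (Ravi et al., 2024), but it does change finite-time bounds. For exponentially tailed templates that are smooth in $L_p$, Schliserman and Koren (2025) bound the population loss after $T$ steps by $\widetilde O(k^{2/p}/(\gamma^2\min\{T,n\}))$, and prove tightness for $p=2$.

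These results do not say whether one loss gives a better classifier than another. Dividing the loss by $k^{2/p}$ and multiplying the step size by $k^{2/p}$ turns an $L_p$-smooth template into an $L_\infty$-smooth one, without changing any iterate. We therefore ask: *does the geometry of the template affect the sample complexity of reaching small classification error?*

We show that the answer depends on the algorithm. For a natural $L_p$-smooth logistic loss, the worst-case errors are

$$
\text{GD:}\quad\widetilde\Theta\Big(\frac{1}{\gamma^2n}\Big),
\qquad\qquad
\text{one-pass SGD, optimally tuned:}\quad\widetilde\Theta\Big(\frac{k^{2/p}}{\gamma^2n}\Big).
$$

More generally, the factor lost by SGD is the *stiffness* $\kappa$ of the loss. It is the ratio between the gradient on an example that loses to all wrong classes and the gradient on an example that loses to only one. This ratio is unchanged by rescaling.

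The main difficulty is to rule out all step sizes. Logistic losses converge on separable data at arbitrarily large steps, and increasing steps can speed up optimization exponentially, so an argument based on divergence is unavailable. We instead compare the length of the SGD path with its quadratic variation. On our distribution, learning requires about $\gamma^{-2}$ updates of comparable size. A $1/\kappa$ fraction of the examples produce updates $\kappa$ times larger than the rest, and a step size chosen in advance cannot single them out.

### 1.1 Summary of Contributions

- Our main result (Theorem 2) is a lower bound for one-pass SGD on every logistic-type loss. The error is $\widetilde\Omega(\kappa/(\gamma^2n))$ for all non-increasing step sizes, including those that depend on the current gradient. It is $\widetilde\Omega(\min\{\kappa,\gamma^{-2}\}/(\gamma^2n))$ for all step sizes that depend only on the past, with no restriction on their range.
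- Using standard tools, we give matching upper bounds (Theorem 1). Constant-step SGD has error $\widetilde O(\kappa/(\gamma^2n))$. GD, multi-pass SGD and clipped one-pass SGD have error $\widetilde O(1/(\gamma^2n))$.
- We show that the largest stiffness of an $L_p$-smooth template is $\widetilde\Theta(k^{2/p})$, which gives tight rates for every $p\in[2,\infty]$ (Section 5).

The bounds match whenever $\gamma^{-2}=\Omega(\kappa)$. This covers every margin at which all $k$ labels can occur (Section 2.1). For larger margins and step sizes that may increase, we do not determine the exact rate.

### 1.2 Additional related work

**Lower bounds in separable classification.** The closest result is the lower bound of Schliserman and Koren (2025). It concerns the population loss of GD, for $p=2$ and a step size at most the inverse smoothness. We know of no earlier lower bound that separates multiclass losses by classification error under arbitrary step sizes.

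**Large and varying step sizes.** Wu et al. (2024) and Bao et al. (2025) analyze arbitrary constant steps on separable data, and Musat and Boumal (2026) treat multiclass cross-entropy. Kale et al. (2026) obtain exponential convergence from increasing steps. For deterministic smooth optimization, Ma and Chen (2026) prove a lower bound against all predetermined schedules, with an instance that depends on the schedule. Our instance is fixed before the rule is chosen.

**GD versus SGD.** In non-smooth stochastic convex optimization, one-pass SGD can generalize better than GD (Amir et al., 2021). For hard least-squares problems, multiple passes give better guarantees than one (Pillaud-Vivien et al., 2018). Our separation favors GD and concerns the classification error.

**Clipping and perceptrons.** Clipping is known to help under heavy-tailed gradient noise (Zhang et al., 2020). Here the features are bounded, and the rare large gradients come from the template. Our bound for clipped SGD is a smooth version of the analysis of Crammer and Singer (2003), whose multiclass perceptrons normalize the total weight placed on wrong classes.

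## 2 Problem Setup

Let $k\ge3$, and let $\mathcal D$ be a distribution over pairs $(x,y)$ with $\|x\|_2\le1$ and $y\in[k]$. The dimension is unrestricted. We write $W^j$ for the $j$th row of a matrix $W$.

**Assumption 1 (Separability).** For some $\gamma\in(0,1]$ there is $W_*$ with $\|W_*\|_F\le1$ such that, almost surely, $\langle W_*^y-W_*^j,x\rangle\ge\gamma$ for all $j\ne y$.

The *margins* of $W$ on $(x,y)$ are $u_j=\langle W^y-W^j,x\rangle$ for $j\neq y$. The classification error is

$$
\operatorname{err}(W)=\Pr_{(x,y)\sim\mathcal D}\Big[\min_{j\ne y}u_j\le0\Big].
$$

For $\gamma$ below a constant, every learner has worst-case expected error $\Omega(\min\{1,1/(\gamma^2n)\})$. This is the VC lower bound of Ehrenfeucht et al. (1989), applied to two labels on $\Theta(\gamma^{-2})$ orthonormal points.

Throughout, $C$ denotes a universal constant that may change between occurrences. Tildes hide powers of $\log(knT/\gamma)$.

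### 2.1 Loss Functions and Templates

We consider losses $\ell(Wx,y)=\tilde\ell(u)$, where $u\in\mathbb R^{k-1}$ is the vector of margins and $\tilde\ell$ is the template. Write $g=-\nabla\tilde\ell$ and $G(u)=\sum_jg_j(u)$. Then

$$
-\nabla_W\,\ell(Wx,y)=\sum_{j\ne y}g_j(u)\,(e_y-e_j)x^\top. \tag{1}
$$

**Definition 1 (Logistic-type loss).** A loss is *logistic-type with stiffness* $\kappa\ge1$ if its template is convex, differentiable and permutation invariant, and for all $u$:

1. $0\le\tilde\ell(u)\le\sum_je^{-u_j}$ and $0\le g_j(u)\le\min\{1,e^{-u_j}\}$;
2. $G(u)\ge1/3$ if some entry of $u$ is at most $1/2$;
3. $G(u)\le\kappa$, and $G(u)\ge\kappa/6$ if at most one entry of $u$ exceeds $1/2$.

Cross-entropy has $\kappa=1$, and the sum of binary logistic losses has $\kappa=k-1$.

**Definition 2 (Smoothness in $L_p$).** A template is $\beta$-smooth in $L_p$ if $\|g(u)-g(u')\|_q\le\beta\|u-u'\|_p$ for all $u,u'$, where $1/p+1/q=1$.

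If all $k$ labels have positive probability, the rows of $W_*$ are pairwise $\gamma$-separated. At most one then has norm below $\gamma/2$, so $k-1\le4\gamma^{-2}$. Since $\kappa/6\le G(0)\le k-1$, this gives $\kappa\le24\gamma^{-2}$.

### 2.2 Unregularized Gradient Methods

All methods start at $W_1=0$ and receive i.i.d. examples $(x_1,y_1),\dots,(x_n,y_n)$.

*GD* takes $T$ gradient steps on the empirical loss. *Multi-pass SGD* takes $T$ steps, each on a uniformly drawn training example. *One-pass SGD* with batch size $b$ splits $[n]$ into consecutive batches of size $b$ (the last may be shorter) and sets

$$
W_{t+1}=W_t-\eta_t\nabla_W\,\ell(W_{t'}x_t,y_t),\qquad t=1,\dots,n,
$$

where $t'$ is the first index in the batch of $t$. Ordinary SGD is the case $b=1$.

We consider two classes of rules for choosing $\eta_t\ge0$. Rules in either class may be randomized and may know $\mathcal D$.

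- **Non-increasing rules.** Here $\eta_t$ depends on examples $1,\dots,t$, and $\eta_1\ge\eta_2\ge\cdots$. This includes AdaGrad with a scalar step size and $b=1$.
- **Predictable rules.** Here $\eta_t$ is any function of examples $1,\dots,t-1$. This includes all fixed schedules, such as warm-up and cyclic schedules.

## 3 Error Bounds for Gradient Methods on Multiclass Losses

**Theorem 1.** *Let $\ell$ be logistic-type with stiffness $\kappa$, and let Assumption 1 hold. Let $\widehat W$ be drawn uniformly from $W_1,\dots,W_T$, where $T=n$ and $b=1$ for the one-pass methods.*

1. *One-pass SGD with $\eta_t=1/\kappa$ satisfies*
$$\mathbb E\operatorname{err}(\widehat W)\le\frac{18\kappa\log(kn)}{\gamma^2n}.$$
2. *One-pass SGD with clipping, $\eta_t=1/\max\{1,\|\nabla_W\ell(W_tx_t,y_t)\|_F\}$, satisfies*
$$\mathbb E\operatorname{err}(\widehat W)\le\frac{18\log(kn)}{\gamma^2n}.$$
3. *GD and multi-pass SGD with step size $1/\kappa$ satisfy*
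$$\mathbb E\operatorname{err}(\widehat W)=\widetilde O\Big(\frac{\kappa}{\gamma^2T}+\frac1{\gamma^2n}\Big).$$

Thus GD attains the optimal rate, up to logarithms, at $T=\lceil\kappa n\rceil$.

### 3.1 Path Length and Margin Bounds

The first lemma combines the argument of Novikoff (1962) with the split comparator of Wu et al. (2024). The second is a standard margin bound. Both are proved in Appendix A.

**Lemma 1.** *For $t\le T$, let $f_t$ be an average of losses on examples separated by $W_*$ with margin $\gamma$, and let $G_t$ be the corresponding average of $G$ at $W_t$. Suppose $W_{t+1}=W_t-\eta_t\nabla f_t(W_t)$, with $0\le\eta_t\le1$ and $\eta_t\|\nabla f_t(W_t)\|_F\le\sqrt2$. Then*

$$
\max_{t\le T+1}\|W_t\|_F\le\frac{6\log(kT)}\gamma,\qquad \sum_{t=1}^T\eta_tG_t\le\frac{6\log(kT)}{\gamma^2}.
$$

**Lemma 2.** *Let $R\ge1$, and let $\widehat{\operatorname{err}}(W)$ be the fraction of training examples with some margin at most $1/2$. With probability at least $1-\delta$, every $W$ with $\|W\|_F\le R$ satisfies*

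$$
\operatorname{err}(W)\le2\,\widehat{\operatorname{err}}(W)+C\,\frac{R^2\log(Rkn)+\log(2/\delta)}n.
$$

### 3.2 Proof of Theorem 1

By (1), $\|\nabla f_t(W_t)\|_F\le\sqrt2\,G_t\le\sqrt2\,\kappa$, so Lemma 1 applies to all the methods.

For the one-pass methods, $W_t$ errs on example $t$ with conditional probability $\operatorname{err}(W_t)$, and then $G_t\ge1/3$. On this event $\eta_tG_t\ge1/(3\kappa)$ in part 1, and $\eta_tG_t\ge\min\{G_t,1/\sqrt2\}\ge1/3$ in part 2. Taking expectations in Lemma 1 proves both parts.

In part 3, the conditional mean of $G_t$, given the sample and $W_t$, is at least $\widehat{\operatorname{err}}(W_t)/3$. Hence $\mathbb E\,\widehat{\operatorname{err}}(\widehat W)\le18\kappa\log(kT)/(\gamma^2T)$. Now apply Lemma 2 with $R=6\log(kT)/\gamma$ and $\delta=1/n$. ∎

## 4 Tightness for One-Pass SGD

Clipping reacts to the current example and lets the step size grow again afterwards. Our main theorem shows that both features are needed.

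**Theorem 2.** *There is a universal $c>0$ with the following property. Let $k\ge3$, $\kappa\ge1$, $n\ge1$ and $0<\gamma\le c/\log^4(kn)$. Fix one of the two classes of rules, and set*

$$
\bar\kappa=\begin{cases}\kappa&\text{for non-increasing rules,}\\ \min\{\kappa,\gamma^{-2}\}&\text{for predictable rules.}\end{cases}
$$

*There is a distribution satisfying Assumption 1 on which the following holds for every logistic-type loss of stiffness $\kappa$, every rule in the class and every batch size $b\le\max\{1,n/\kappa\}$. With probability at least $3/4$, the iterates of one-pass SGD satisfy, simultaneously for all nonempty $\mathcal T\subseteq[n+1]$,*

$$
\operatorname{err}\Big(\frac1{|\mathcal T|}\sum_{t\in\mathcal T}W_t\Big)\ge c\,\min\Big\{1,\ \frac{\bar\kappa}{\gamma^2\,n\log^{10}(kn)}\Big\}.
$$

The conclusion covers the last iterate, the best iterate in hindsight and all suffix averages.

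### 4.1 The Hard Distribution

For a small universal constant $c_0$, fixed in Appendix B, let

$$
d=\Big\lfloor\frac1{16\gamma^2}\Big\rfloor,\quad \theta=\frac1{\sqrt d},\quad \Lambda=\lceil10\log(kn)\rceil,\quad \zeta=\sqrt{\frac{2\Lambda}d},\quad m=\Big\lfloor\frac{c_0d}{\Lambda^5}\Big\rfloor .
$$

If $c$ is small enough in terms of $c_0$, then

$$
m\ge\Lambda^2,\qquad\theta\le\zeta,\qquad\zeta\Lambda^2\sqrt m\le\sqrt{2c_0}. \tag{2}
$$

Set $\lambda=\kappa$ for non-increasing rules and $\lambda=\min\{\kappa,m\}$ for predictable rules.

A feature vector has a *bias* coordinate, a *signal* coordinate and a *noise* block in $\mathbb R^d$. Define a distribution $\mathcal P$ with three types of examples:

| Type | Probability | Features |
|---|---|---|
| common | $\frac23-\frac1{3\lambda}$ | $\frac12(1,\ \sigma\theta,\ v)$ |
| rare | $\frac1{3\lambda}$ | $\frac12(0,\ \sigma\theta,\ v)$ |
| decoy | $\frac13$ | $\frac12(0,\ \theta,\ e_1)$ |

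For common and rare examples, $\sigma\in\{\pm1\}$ and $v\in\{\pm\theta\}^d$ are uniform and independent. For a decoy we put $\sigma=1$ and $v=e_1$. The label is $1$ if $\sigma=1$ and $2$ otherwise.

Let $\varepsilon=\min\{1/2,\lambda m/(10n)\}$. With probability $\varepsilon$, the distribution $\mathcal D$ draws a *hard* example from $\mathcal P$. Otherwise it returns a *filler*: a unit vector on one new coordinate, with label $1$.

To verify Assumption 1, give $W_*^1$ and $W_*^2$ the signal entries $1/2$ and $-1/2$, and give $W_*^1$ the filler entry $\gamma$. Set all other entries to zero. Then $\|W_*\|_F\le1$, and hard examples have margins at least $\theta/4\ge\gamma$. If $\gamma^{-2}\ge2k$, one may instead use $k$ orthogonal fillers, one per label, so that every label occurs. The proof is unchanged.

**Removing the fillers.** Fillers and hard examples act on disjoint columns of $W$. Condition on the positions of the hard examples, on the fillers, and on the internal randomness of the rule. Call the positions *regular* if the number $M$ of hard examples is at most $\lambda m$ and every batch contains at most $m$ of them.

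Assume regular positions, discard the filler columns, and renumber the hard steps as $1,\dots,M$. We obtain SGD on i.i.d. examples from $\mathcal P$, with a rule in the same class. The gradient of step $t$ is evaluated at $W_{t'}$, for a fixed index $t'$ with $t-m<t'\le t$. Section 4.2 and Appendix B refer to this reduced process.

### 4.2 Path Length versus Noise

Let $G_t$ be the value of $G$ used in step $t$, and define

$$
a_t=\eta_tG_t,\qquad A_t=\sum_{s<t}a_s,\qquad Q_t=\sum_{s<t}a_s^2 .
$$

Let $z_t\in\mathbb R^d$ be the noise block of $W_t^1-W_t^2$. The signal contributes at most $\theta^2A_t$ to a margin, while the noise contributes about $\theta\|z_t\|$. The next lemma says that the noise always dominates, and that averaging cannot cancel it.

**Lemma 3.** *With probability at least $0.9$, for all $1\le s\le t\le M+1$,*

$$
\zeta A_t\le\frac{\|z_t\|}{8\Lambda},\qquad\langle z_s,z_t\rangle\ge\|z_s\|^2-\frac{\|z_s\|\,\|z_t\|}{2\Lambda}. \tag{3}
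$$

**Lemma 4.** *If (3) holds, then every nonempty sum of at most $n+1$ iterates, with repetitions allowed, has error at least $1/64$ under $\mathcal P$.*

The full proofs are in Appendix B. The idea behind Lemma 3 is as follows.

The updates are nearly orthogonal to the current noise vector, so $\|z_t\|\gtrsim\sqrt{Q_t}$. It then suffices to bound $A_t$ by roughly $\sqrt{mQ_t}$. For the $O(m)$ rare examples this is Cauchy–Schwarz.

Common examples soon beat classes $3,\dots,k$ through the bias coordinate, and from then on have $a_t\le2\eta_t$. A rare example has no bias feature, so with constant probability it loses to all those classes and has $a_t\ge\kappa\eta_t/6$. Step sizes spent on common examples are therefore also spent on rare ones, where they inflate $Q_t$.

This reasoning fails near the origin, where all gradients have order $\kappa$ and SGD with tiny steps estimates the class means. The decoy handles that regime by placing a large noise component in the means.

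### 4.3 Proof of Theorem 2

Markov's inequality gives $M\le\lambda m$ with probability at least $0.9$. Since $\lambda\le\kappa$ and $m\ge10$, we have $b\varepsilon\le m/10$. A given batch thus contains at least $m$ hard examples with probability at most $(eb\varepsilon/m)^m\le e^{-m}$. So the positions are regular with probability at least $0.9-ne^{-m}\ge0.89$.

By Lemma 3, (3) holds with overall probability at least $0.89\cdot0.9>3/4$. On the hard columns, each original iterate equals an iterate of the reduced process. Lemma 4 then shows that every average in the theorem has error at least $\varepsilon/64$. Finally, $m=\Omega(\gamma^{-2}/\Lambda^5)$ and $\lambda=\Omega(\bar\kappa/\Lambda^5)$, which gives the stated bound. ∎

## 5 Examples

### 5.1 Templates that are smooth in $L_p$

For $\alpha\in[0,1]$, consider the template

$$
\tilde\ell_\alpha(u)=(1-\alpha)\log\Big(1+\sum_je^{-u_j}\Big)+\alpha\sum_j\log(1+e^{-u_j}).
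$$

**Lemma 5.** *Let $p\in[2,\infty]$.*

1. *A logistic-type template that is $\beta$-smooth in $L_p$ has $\kappa\le6(1+\beta k^{2/p}\log k)$.*
2. *The template $\tilde\ell_\alpha$ is logistic-type with $\kappa=1+\alpha(k-2)$. For $\alpha=k^{2/p-1}$, it is $\frac54$-smooth in $L_p$ and $k^{2/p}/3\le\kappa\le2k^{2/p}$.*

The last template belongs to the class of Schliserman and Koren (2025), with tail $e^{-x}$. Theorems 1 and 2 give the following.

**Corollary 1.** *Let $p\in[2,\infty]$, $\alpha=k^{2/p-1}$ and $\gamma\le\min\{k^{-1/p},c/\log^4(kn)\}$. With the template $\tilde\ell_\alpha$, the worst-case expected error of one-pass SGD with $b=1$, under the best predictable rule and the best choice of iterates to average, is*

$$
\widetilde\Theta\Big(\min\Big\{1,\frac{k^{2/p}}{\gamma^2n}\Big\}\Big).
$$

*For GD with $T=\lceil\kappa n\rceil$ and for clipped SGD, as in Theorem 1, it is $\widetilde\Theta(\min\{1,1/(\gamma^2n)\})$.*

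### 5.2 Cross-entropy and the Weston–Watkins logistic loss

The case $\alpha=0$ is cross-entropy, and $\alpha=1$ is the Weston–Watkins logistic loss. The scaling $\gamma^{-2}=\Theta(k)$ corresponds to $k$ unit-norm class vectors with a constant margin.

**Corollary 2.** *Let $k$ be large, $\gamma^{-2}=\Theta(k)$, and $n$ polynomial in $k$. With the best predictable rule, one-pass SGD with $b=1$ has worst-case expected error $\widetilde\Theta(\min\{1,k^2/n\})$ on the Weston–Watkins logistic loss. The rate becomes $\widetilde\Theta(\min\{1,k/n\})$ after any one of three changes: using cross-entropy, clipping the gradients, or making multiple passes.*

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Write $\nabla_t=\nabla f_t(W_t)$. By (1), $\|\nabla_t\|_F\le\sqrt2\,G_t$ and $\langle-\nabla_t,W_*\rangle\ge\gamma G_t$. In particular, $\eta_t^2\|\nabla_t\|_F^2\le2\eta_tG_t$.

Let $U_0=\log(kT)W_*/\gamma$ and $U=U_0+W_*/\gamma$. Then $f_t(U_0)\le1/T$, and convexity gives

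$$
\|W_{t+1}-U\|_F^2-\|W_t-U\|_F^2\le2\eta_t\big(f_t(U_0)-f_t(W_t)\big)-2\eta_tG_t+\eta_t^2\|\nabla_t\|_F^2\le\frac2T.
$$

Hence $\|W_t\|_F\le2\|U\|_F+\sqrt2\le6\log(kT)/\gamma$. The second claim follows from $\gamma\sum_t\eta_tG_t\le\langle W_{T+1},W_*\rangle\le\|W_{T+1}\|_F$. ∎

**Proof of Lemma 2.** We use two published results.

- *Relative margin bound* (Bartlett, 1998). Suppose a class of real functions has a sup-norm $\frac18$-cover of size $\mathcal N$ on every $2n$ points. With probability at least $1-\delta$, every $h$ in the class satisfies $\Pr[h\le0]\le2\widehat\Pr[h\le\frac12]+C\log(2\mathcal N/\delta)/n$, where $\widehat\Pr$ is the empirical frequency.
- *Linear covers* (Zhang, 2002, Theorem 4). On $N$ vectors of norm at most $\sqrt2$, linear functionals of norm at most $R\geq1$ have a sup-norm $\frac18$-cover with $\log\mathcal N\le CR^2\log(2RN)$.

Take $h_W(x,y)=\min_{j\ne y}\langle W,(e_y-e_j)x^\top\rangle$. As in Lei et al. (2019), a linear cover on the $2n(k-1)$ matrices $(e_{y_i}-e_j)x_i^\top$ gives a cover of this class, because the minimum is $1$-Lipschitz in the sup norm. Combining the two results proves the lemma. ∎

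## Appendix B. Proofs for Section 4

The constants $C$ below do not depend on $c_0$, provided $c_0$ is below a universal threshold.

### B.1 Preliminaries

By permutation invariance, rows $3,\dots,k$ of every iterate are equal. Consider step $t$, with label $y\in\{1,2\}$, and let $a_t'$ be $\eta_t$ times the entry of $g$ belonging to class $3-y$. Then $0\le a_t'\le\min\{a_t,\eta_t\}$. By (1), the step adds

$$
a_tx_t\ \text{ to }W^y,\qquad-a_t'x_t\ \text{ to }W^{3-y},\qquad-\frac{a_t-a_t'}{k-2}\,x_t\ \text{ to }W^3. \tag{4}
$$

Consequently, any difference of two rows of $W_t$ has norm at most $2A_t$. Its signal entry is at most $\theta A_t$ in absolute value, and its noise block has norm at most $A_t$. Also,

$$
\Delta_t:=z_{t+1}-z_t=\tfrac12(a_t+a_t')\,\sigma_tv_t,\qquad a_t/2\le\|\Delta_t\|\le a_t .
$$

Split $A_t=A_t^{\rm rare}+A_t^{\rm dec}+A_t^{(1)}+A_t^{(2)}$ by type, where $A_t^{(y)}$ collects the common examples with label $y$. Define

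$$
N_t=\max_{s\le t}\|z_s\|,\qquad B_t=\sum_{s<t}\min\{a_s,2\eta_s\}.
$$

A decoy step increases the first entry of $z$ by at least $a_s/2$. Any other step changes it by at most $\theta a_s$. Thus $z_t[1]\ge A_t^{\rm dec}/2-\zeta A_t$, and so

$$
z_t[1]\ge-\zeta A_t,\qquad A_t^{\rm dec}\le2\|z_t\|+2\zeta A_t. \tag{5}
$$

For fixed $\omega\in\mathbb R^d$ and uniform $v\in\{\pm\theta\}^d$,

$$
\Pr\big[|\langle\omega,v\rangle|>\zeta\|\omega\|\big]\le2e^{-\Lambda},\qquad\Pr\big[\langle\omega,v\rangle\le-\theta\|\omega\|/2\big]\ge\frac3{32}. \tag{6}
$$

The first bound is Hoeffding's inequality. The second follows from symmetry and the Paley–Zygmund inequality, since $\mathbb E\langle\omega,v\rangle^2=\theta^2\|\omega\|^2$ and $\mathbb E\langle\omega,v\rangle^4\le3\theta^4\|\omega\|^4$.

### B.2 A high-probability event

Let $\mathcal F_t$ be generated by the examples before step $t$. Call time $t$ *good* if $\theta A_t\le\|z_t\|/4$. Call step $t$ a *kick* if its example is rare and $G_t\ge\kappa/6$. At a kick, $\eta_t\le6a_t/\kappa$.

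Let $I_t$ indicate that step $t$ is a kick or that time $t'$ is not good. Let $J_t$ indicate that step $t$ is a decoy.

**Lemma 6.** *We have $\Pr[I_t=1\mid\mathcal F_t]\ge1/(64\lambda)$ and $\Pr[J_t=1\mid\mathcal F_t]=1/3$.*

*Proof.* Only the first claim needs proof, and we may assume that $t'$ is good. For some $y\in\{1,2\}$, the noise block $\omega$ of $W_{t'}^y-W_{t'}^3$ has norm at least $\|z_{t'}\|/2$.

By (6), with probability at least $\frac1{3\lambda}\cdot\frac12\cdot\frac3{32}$, the example is rare, has label $y$, and satisfies $\langle\omega,v_t\rangle\le-\theta\|z_{t'}\|/4$. Its margins against classes $3,\dots,k$ are then at most $\frac12(\theta^2A_{t'}-\theta\|z_{t'}\|/4)\le0$. Definition 1 gives $G_t\ge\kappa/6$. ∎

We use a standard martingale inequality. Let $X_s\in[0,1]$ be $\mathcal F_s$-measurable. Let $Y_s\in\{0,1\}$ be $\mathcal F_{s+1}$-measurable, with conditional mean at least $\pi$. For fixed $r\le t$, with probability at least $1-e^{-\Lambda}$,

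$$
\pi\sum_{s=r}^{t-1}X_s\le2\sum_{s=r}^{t-1}Y_sX_s+2\Lambda. \tag{7}
$$

Indeed, $\mathbb E[e^{-Y_sX_s}\mid\mathcal F_s]\le1-\pi X_s/2\le e^{-\pi X_s/2}$. So $\exp(\sum_s(\pi/2-Y_s)X_s)$ has mean at most $1$, and Markov's inequality applies.

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** There are at most $10m$ rare examples.
- **(E2)** For every non-decoy step $t$ and every $s\le t$, the noise block $\omega$ of any difference of two rows of $W_s$ satisfies $|\langle\omega,v_t\rangle|\le\zeta\|\omega\|$.
- **(E3, non-increasing rules)** Inequality (7) holds for all $r\le t\le M+1$ with $X_s=1$, both for $Y=I$ and for $Y=J$.
- **(E3, predictable rules)** For all $r\le t\le M+1$ with $Q_r>0$, and all $\tau=6\cdot2^j\sqrt{Q_r}/\kappa$ with $j\in\{0,\dots,n\}$, inequality (7) holds for
$$Y=I,\ \ X_s=\min\{\eta_s/\tau,1\}^2,\qquad\text{and for}\qquad Y=J,\ \ X_s=\min\{\eta_s/\tau,1\}.$$

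The values of $\pi$ are those of Lemma 6. In the last item, $\tau$ is $\mathcal F_r$-measurable, so $X_s$ is $\mathcal F_s$-measurable for $s\ge r$. We set $X_s=0$ when $Q_r=0$.

The expected number of rare examples is at most $m/3$. By Markov's inequality and a union bound,

$$
\Pr[\mathcal E]\ge1-\tfrac1{30}-(6n^2+16n^3)e^{-\Lambda}\ge0.9 .
$$

For the rest of the proof of Lemma 3 we assume $\mathcal E$.

**Choosing a scale.** For predictable rules we use (E3) as follows. Given $t$ with $Q_t>0$, let $r$ be the first index with $Q_r\ge Q_t/n$. Then $A_r\le\sqrt{nQ_{r-1}}+a_{r-1}$, and $1\le Q_t/Q_r\le n$. Hence, for one of the values of $\tau$ in (E3),

$$
A_r\le2\sqrt{Q_t},\qquad6\sqrt{Q_t}\le\kappa\tau\le12\sqrt{Q_t}. \tag{8}
$$

This is what lets us avoid any bound on the range of the step sizes.

### B.3 Bounding the path length

**Lemma 7.** *If all times before $t$ are good, then $B_t\le C\Lambda\sqrt{mQ_t}$.*

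*Proof.* We may assume $Q_t>0$. For $s<t$, we have $I_s=1$ exactly when $s$ is a kick.

*Non-increasing rules.* Let $K$ consist of step $1$ and the kicks before $t$. All margins vanish at step $1$, so $\eta_s\le6a_s/\kappa$ for every $s\in K$. By (E3), an interval of steps before $t$ with no kick has length at most $128\kappa\Lambda$. Monotonicity, (E1) and Cauchy–Schwarz give

$$
B_t\le2\sum_{s<t}\eta_s\le258\,\kappa\Lambda\sum_{s\in K}\eta_s\le C\Lambda\sum_{s\in K}a_s\le C\Lambda\sqrt{mQ_t}.
$$

*Predictable rules.* Take $r,\tau$ from (8), and let $X_s=\min\{\eta_s/\tau,1\}^2$. At a kick, $X_s\le a_s^2/Q_t$, so $\sum_{s=r}^{t-1}I_sX_s\le1$. Thus (7) gives

$$
\sum_{s=r}^{t-1}X_s\le256\lambda\Lambda .
$$

We split the steps before $t$ into three groups.

- The steps before $r$ contribute at most $2\sqrt{Q_t}$ to $B_t$, by (8).
- At most $256\lambda\Lambda\le256m\Lambda$ later steps have $\eta_s\ge\tau$. By Cauchy–Schwarz they contribute at most $16\sqrt{m\Lambda Q_t}$.
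- Since $M\le\lambda m$ and $\lambda\le\kappa$, the remaining steps contribute at most
$$2\tau\sum_{s=r}^{t-1}\sqrt{X_s}\le2\tau\sqrt{256\,M\lambda\Lambda}\le32\,\tau\lambda\sqrt{m\Lambda}\le384\sqrt{m\Lambda Q_t}.\qquad\blacksquare$$

**Lemma 8.** *For every $t$ and $y\in\{1,2\}$,*

$$
A_t^{(y)}\le4\Lambda+2B_t+\sqrt{mQ_t}+4\zeta A_t.
$$

*Proof.* Only common examples change the bias entry of $W^y-W^3$. By (4), one with label $y$ increases it by at least $a_s/2$. One with the other label decreases it by at most $a_s'/2$. Since $a_s'\le\min\{a_s,2\eta_s\}$, this entry is at least $(A_s^{(y)}-B_s)/2$ at time $s$.

Let $s$ be a common step with label $y$, and let $\mu_s$ be its margin against classes $3,\dots,k$ at $W_{s'}$. By (E2),

$$
\mu_s\ge\tfrac14\big(A_{s'}^{(y)}-B_{s'}\big)-\tfrac12(\theta^2+\zeta)A_{s'}\ge\tfrac14\big(A_{s'}^{(y)}-B_{s'}\big)-\zeta A_{s'}.
$$

If $\mu_s\ge\log k$, then $G_s\le1+(k-2)/k\le2$, so $a_s$ is counted in full in $B_t$. If this holds for all such steps before $t$, then $A_t^{(y)}\le B_t$.

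Otherwise let $s<t$ be the last such step with $\mu_s<\log k$. The display gives $A_{s'}^{(y)}\le4\Lambda+B_t+4\zeta A_t$. The steps $s',\dots,s$ number at most $m$, so they add at most $\sqrt{mQ_t}$. Later steps add at most $B_t$. ∎

The next lemma removes the additive term $4\Lambda$. It is the reason for including the decoy.

**Lemma 9.** *For every $t$, $\ \min\{A_t,1/4\}\le C\Lambda\,(N_t+\sqrt{Q_t})$.*

*Proof.* The right side is nondecreasing in $t$. We may therefore stop at the first time $A$ exceeds $1/4$, and assume that $A_s\le1/4$ for all $s<t$. We may also assume $Q_t>0$. All margins used before $t$ are then at most $1/2$, so

$$
\kappa\eta_s/6\le a_s\le\kappa\eta_s\qquad(s<t).
$$

For non-increasing rules, (E3) shows that an interval with no decoy has length at most $6\Lambda$. Hence

$$
A_t\le7\Lambda\kappa\Big(\eta_1+\sum_{s<t}J_s\eta_s\Big)\le42\Lambda\,(a_1+A_t^{\rm dec}).
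$$

For predictable rules, take $r,\tau$ from (8). Then $\eta_s\le6a_s/\kappa\le\tau$ for all $s<t$. Inequality (7) with $Y=J$ gives

$$
A_t\le A_r+\kappa\Big(6\sum_{s=r}^{t-1}J_s\eta_s+6\Lambda\tau\Big)\le36A_t^{\rm dec}+74\Lambda\sqrt{Q_t}.
$$

In both cases, (5) yields $A_t\le C\Lambda(N_t+\sqrt{Q_t}+\zeta A_t)$. By (2), $C\Lambda\zeta\le1/2$ for small $c_0$, so the last term can be absorbed into the left side. ∎

### B.4 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** By (E2) and (5), for $s\le r$,

$$
\langle z_s,\Delta_r\rangle\ge\begin{cases}-\zeta a_r\|z_s\|&\text{if step $r$ is not a decoy,}\\-\zeta a_rA_s&\text{if step $r$ is a decoy.}\end{cases} \tag{9}
$$

Sum the identity $\|z_{r+1}\|^2=\|z_r\|^2+2\langle z_r,\Delta_r\rangle+\|\Delta_r\|^2$ over $s\le r<t$. Using (9), and bounding $A_t^{\rm dec}$ by (5), we get

$$
\|z_t\|^2\ge\|z_s\|^2+\tfrac14(Q_t-Q_s)-2\zeta A_t\,(3N_t+2\zeta A_t). \tag{10}
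$$

With $s=1$, this implies

$$
\sqrt{Q_t}\le4(N_t+\zeta A_t). \tag{11}
$$

We prove the first inequality in (3) by induction on $t$. It is trivial for $t=1$. Suppose it holds at all earlier times. Those times are then good, because $\theta\le\zeta$.

By (E1), $A_t^{\rm rare}\le\sqrt{10mQ_t}$. Adding the bounds from (5) and Lemma 8, and then applying Lemma 7, gives

$$
A_t\le8\Lambda+2N_t+C\Lambda\sqrt{mQ_t}+10\zeta A_t .
$$

For small $c_0$ we have $10\zeta\le1/2$. If $A_t>1/4$, Lemma 9 gives $8\Lambda\le C\Lambda^2(N_t+\sqrt{Q_t})$, and $\Lambda\le\sqrt m$ by (2). If $A_t\le1/4$, Lemma 9 bounds $A_t$ directly. In either case,

$$
A_t\le C\Lambda\sqrt m\,\big(N_t+\sqrt{Q_t}\big).
$$

Multiplying by $\zeta$ and using (11) and (2), we obtain

$$
\zeta A_t\le\frac{C\sqrt{c_0}}\Lambda\,(N_t+\zeta A_t).
$$

Fix $c_0$ small enough that this forces $\zeta A_t\le N_t/(16\Lambda)$. Now apply (10) at an index $s$ with $\|z_s\|=N_t$:

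$$
\|z_t\|^2\ge N_t^2-\tfrac18\big(3+\tfrac18\big)N_t^2\ge N_t^2/4 .
$$

Hence $\zeta A_t\le\|z_t\|/(8\Lambda)$, which completes the induction.

For the second inequality in (3), note that (5) now gives $A_t^{\rm dec}\le3\|z_t\|$. Summing (9) over $s\le r<t$ yields

$$
\langle z_s,z_t-z_s\rangle\ge-\zeta A_t\|z_s\|-\zeta A_sA_t^{\rm dec}\ge-\frac{\|z_s\|\,\|z_t\|}{2\Lambda}.\qquad\blacksquare
$$

**Proof of Lemma 4.** Let $W=\sum_{i=1}^\nu W_{t_i}$, with $t_1\le\dots\le t_\nu$ and $\nu\le n+1$. Put $\Sigma=\sum_i\|z_{t_i}\|$. If $\Sigma=0$, then (3) gives $W=0$, whose error is $1$. So assume $\Sigma>0$.

Let $h$ and $z$ be the signal entry and noise block of $W^1-W^2$. Choose $i$ to maximize $H=(\nu-i+1)\|z_{t_i}\|$. Summing the harmonic series gives $\Sigma\le H(1+\log\nu)\le H\Lambda$. By (3),

$$
\langle z_{t_i},z\rangle\ge(\nu-i+1)\|z_{t_i}\|^2-\frac{\|z_{t_i}\|\,\Sigma}{2\Lambda}.
$$

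Therefore $\|z\|\ge H-\Sigma/(2\Lambda)\ge\Sigma/(2\Lambda)$. Using (3) again,

$$
h\le\theta\sum_iA_{t_i}\le\frac\Sigma{8\Lambda}\le\frac{\|z\|}4 .
$$

Pair the common example with parameters $(\sigma,v)=(1,v)$ with the common example with parameters $(-1,-v)$. Add the margin of the first against class $2$ to the margin of the second against class $1$. The bias entries cancel, and the sum is $\theta h+\langle z,v\rangle$.

By (6), this sum is negative with probability at least $3/32$ over $v$, and then at least one member of the pair is misclassified. The error on common examples is thus at least $3/64$. Common examples have probability at least $1/3$ under $\mathcal P$, which proves the lemma. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.** For part 1, let $\mathbf 1$ be the all-ones vector and $u=(\log k)\mathbf 1$. Definition 1 gives $G(0)\ge\kappa/6$ and $G(u)\le1$. By Hölder's inequality,

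$$
G(0)-G(u)=\langle g(0)-g(u),\mathbf 1\rangle\le\beta\,\|\mathbf 1\|_p^2\log k\le\beta k^{2/p}\log k .
$$

For part 2, both $\tilde\ell_0$ and $\tilde\ell_1$ are nonnegative, convex, smooth and permutation invariant. Both are at most $S=\sum_je^{-u_j}$.

For $\tilde\ell_0$ we have $g_j=e^{-u_j}/(1+S)$ and $G=S/(1+S)$. If some $u_j\le1/2$, then $S>1/2$ and $G>1/3$. So its stiffness is $1$.

For $\tilde\ell_1$ we have $g_j=1/(1+e^{u_j})$, which exceeds $1/3$ when $u_j\le1/2$. Since $(k-2)/3\ge(k-1)/6$, its stiffness is $k-1$.

The conditions of Definition 1 are preserved by convex combinations, with the stiffnesses combined in the same way. Hence $\tilde\ell_\alpha$ has stiffness $1+\alpha(k-2)$.

Finally, let $\alpha=k^{2/p-1}$. For every direction $w$,

$$
0\le w^\top\nabla^2\tilde\ell_\alpha(u)\,w\le\|w\|_\infty^2+\frac\alpha4\|w\|_2^2\le\frac54\|w\|_p^2 .
$$

Cauchy–Schwarz for this positive semidefinite form bounds the $L_p\to L_q$ norm of the Hessian by $5/4$, which proves smoothness. The bounds on $\kappa=1+k^{2/p}(1-2/k)$ follow from $k\ge3$. ∎
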